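# Nonparametric confidence intervals for conditional quantiles of level below 1/n when the tail varies smoothly with the covariate

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest neighbors and kernel methods reach a conditional quantile of level $\alpha_n$ only if $n\alpha_n\to\infty$. Smaller levels are usually handled by assuming a domain of attraction. We show that, when the heaviness of the tail depends on the covariate, smoothness in the covariate can replace this assumption, and we find how far one can go. The model requires that, at each high threshold, the logarithm of the conditional cumulative hazard belongs to a given class of functions of the covariate. We construct a confidence band that is valid for every sample size. Its length, on the scale of log-probabilities, is studied at distributions in the interior of the model with a covariate density bounded from below and bounded hazard ratios.

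With $s\ge2$ bounded derivatives and a non-vanishing gradient, honest intervals of vanishing length exist at a polynomially small level if and only if $n\alpha_n\ge\exp\{-o((\ln n)^{1-1/s})\}$, in any fixed dimension. An explicit nearest neighbors interval has asymptotically exact coverage from the level $1/n$ down to this frontier. We then take $\alpha_n=n^{-\tau}$ and assume that ratios of cumulative hazards converge. For additive and for analytic classes in fixed dimension, we obtain the critical value of $\tau$ and the optimal exponent of the length. In the additive case, the critical value can grow geometrically with the number of covariates.

**Keywords:** Extreme conditional quantiles, confidence interval, optimal length, curse of dimensionality.

## 1 Introduction

Risk assessment often concerns values of a response $Y\in\mathbb R$ that have never been observed under the conditions of interest. Let these conditions be described by a covariate $X\in\mathbb R^p$, and put
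$$S(y\mid x):=\mathbb P(Y>y\mid X=x),\qquad Q(\alpha\mid x):=\inf\{y;\ S(y\mid x)\le\alpha\}.$$
Given $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$ and a point $x_0$, we look for a confidence interval for $Q(\alpha_n\mid x_0)$ when $\alpha_n\to0$.

Two approaches are available. The first one is local and makes no assumption on the shape of the tail. Gardes [15] uses two order statistics of the responses attached to the $k_n$ nearest neighbors of $x_0$. He proves that the coverage probability converges to its nominal value under conditions that include $k_n\alpha_n\to\infty$. Kernel estimators are subject to the same restriction, see Daouia et al. [5]. The dimension reduction of [14, 15] allows a larger $k_n$, but $n\alpha_n\to\infty$ remains necessary.

The second approach assumes that the conditional distribution lies in a maximum domain of attraction, and extrapolates in the level. We refer to [5], Kurisu and Otsu [18], Chen and Zhou [3] and the survey of Engelke et al. [11]. The concluding section of [15] proposes this route for the open case where $k_n\alpha_n$ stays bounded. It also raises the problem of confidence bands.

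This paper asks where inference without a model for the shape of the tail really stops. Our starting point is the observation behind the dimension reduction of [15]: large responses gather where the tail is heaviest. Let $y=Q(\alpha_n\mid x_0)$ with $\alpha_n$ close to $1/n$. Moving a distance $d$ from $x_0$ towards heavier tails multiplies $S(y\mid\cdot)$ by about $\exp(cd\ln n)$. Coming back to $x_0$ by polynomial extrapolation of order $s$ costs an error of order $d^s\ln n$ on $\ln S$. For $s\ge2$, the gain can be very large while the cost tends to zero. The threshold $y$ is never changed in this argument.

Our first contribution is the exact frontier of this phenomenon. Assume that $\ln(-\ln S(y\mid\cdot))$ has $s\ge2$ bounded derivatives and a non-vanishing gradient, uniformly in $y$. Under conditions on the covariate density and the hazard ratios, a polynomially small level is accessible if and only if
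$$\max\Big\{0,\ \ln\frac1{n\alpha_n}\Big\}=o\big((\ln n)^{1-1/s}\big).\tag{1}$$
Theorem 1 gives upper and lower bounds of the same order on the length, with explicit constants that do not involve $p$. The upper bound is attained by a conservative band, simultaneous in $x$ and $\alpha$. Theorem 2 gives a simple interval with asymptotically exact coverage. Its endpoints are still order statistics, although $n\alpha_n$ may tend to zero.

Our second contribution concerns the levels $n^{-\tau}$ when the dimension is fixed and ratios of cumulative hazards converge. For additive classes (Theorem 3) and analytic classes (Theorem 4), we find the critical value of $\tau$, which can exceed one, and the optimal polynomial rate below it.

Several ideas are borrowed. Transferring tail information between covariate values is classical in parametric and semiparametric models, see Cox [4], Nelson [21] and Van Keilegom and Akritas [26]. In ordinary regression, Gaïffas [13] uses distant observations when the design density vanishes rapidly, Pfister and Bühlmann [23] derive Taylor bounds outside the support, and Dong and Ma [9] exploit additivity. Analytic extrapolation from noisy values is studied by Demanet and Townsend [8] and, with weighted potential theory, by Batenkov et al. [1]. Harmonic measure also appears in the minimax study [12] of extrapolation beyond overlap. Our band inverts multiscale tests as in Dümbgen and Johns [10] and Davies et al. [6], and our lower bounds use two-point comparisons as in Low [20]. In the present problem, covariates are plentiful around $x_0$ and it is the exceedances that are missing. To our knowledge, the frontiers and optimal lengths below are new.

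Section 2 deals with finite smoothness and Section 3 with additive and analytic classes. Section 4 contains some remarks. The proofs are gathered in Section 5.

## 2 Confidence interval construction

### 2.1 Definition and main result

The covariate takes its values in a compact convex set $\mathcal X\ni x_0$ with non-empty interior. The closed Euclidean ball with center $x$ and radius $r$ is denoted by $B(x,r)$. A threshold $y_0$ is given. For each $x\in\mathcal X$, we assume that on $[y_0,\infty)$ the function $S(\cdot\mid x)$ is continuous, strictly decreasing and takes its values in $(0,1)$. Let
$$\Lambda(y\mid x):=-\ln S(y\mid x),\qquad f_y(x):=\ln\Lambda(y\mid x).$$
For a class $\mathcal F$ of continuous functions on $\mathcal X$, the model $\mathcal P(\mathcal F)$ is the set of distributions such that $f_y\in\mathcal F$ for all $y\ge y_0$. Apart from continuity and monotonicity, nothing links two thresholds. All our classes are stable under the addition of constants, so the tail of $Y$ given $X=x_0$ is unrestricted.

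Fix $\gamma\in(1/2,1)$. A sequence of random intervals $I_n$ is *honest for $\mathcal F$* if
$$\liminf_{n\to\infty}\ \inf_{\mathbb P\in\mathcal P(\mathcal F)}\mathbb P\big[I_n\ni Q(\alpha_n\mid x_0)\big]\ge\gamma .$$
The length of an interval $I$ with endpoints $a\le b$ is measured by
$$|I|:=\Lambda(b\mid x_0)-\Lambda(a\mid x_0),$$
the logarithm of the ratio of their true return periods. It is invariant under increasing transformations of $Y$. For a Pareto tail with index $\xi(x_0)$, one has $\ln(b/a)=\xi(x_0)|I|$.

Rather than selecting one pseudo-distance, we use a whole family. Let $\mathcal D$ be the collection of the sets $\{x\in\mathcal X;\ \|A(x-c)\|_\infty\le1\}$, where $A$ is any $p\times p$ matrix and $c\in\mathbb R^p$. For $D\in\mathcal D$, let
$$N_D(y):=\operatorname{card}\{i;\ X_i\in D,\ Y_i>y\},\qquad \mu_D(f):=\sum_{i:\,X_i\in D}\exp\big(-e^{f(X_i)}\big).$$
Put $V:=2p(p+1)$ and $t_n:=1+\{(V+2)\ln(n+1)\}^{1/2}$. The functions compatible with the data at the threshold $y$ are
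$$\widehat{\mathcal F}_y:=\Big\{f\in\mathcal F;\ \big|\sqrt{N_D(y)}-\sqrt{\mu_D(f)}\big|\le t_n\ \text{ for all }D\in\mathcal D\Big\}.$$
The band $\mathrm{CB}_n(\alpha,x)$ is the closed interval with endpoints
$$\sup\big\{y\ge y_0;\ e^{f(x)}<\ln(1/\alpha)\text{ for all }f\in\widehat{\mathcal F}_y\big\},\qquad \inf\big\{y\ge y_0;\ e^{f(x)}>\ln(1/\alpha)\text{ for all }f\in\widehat{\mathcal F}_y\big\},$$
where $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$.

**Proposition 1** *For every class $\mathcal F$, every $\mathbb P\in\mathcal P(\mathcal F)$ and every $n$,*
$$\mathbb P\big[\mathrm{CB}_n(\alpha,x)\ni Q(\alpha\mid x)\ \text{ for all }x\in\mathcal X\text{ and }\alpha\in(0,1)\big]\ge1-2/n.$$

We now turn to the length. For an integer $k\ge1$ and a function $f$ of class $C^{k-1}$, let $\|f\|_{(k)}$ be the smallest $C$ such that, along every segment traveled at unit speed, the $(k-1)$-th derivative of $f$ is $C$-Lipschitz. Fix an integer $s\ge2$ and let $\mathcal F_s(M):=\{f;\ \|f\|_{(s)}\le M\}$. The following conditions involve a constant $K\ge1$.

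**(A1)** The covariate has a density which is at least $K^{-p}$ on $\mathcal X$.

**(A2)** For all $x,x'\in\mathcal X$ and $y_0\le y<y'$, one has $\Lambda(y_0\mid x)\le K$ and
$$\Lambda(y'\mid x)-\Lambda(y\mid x)\le K\{\Lambda(y'\mid x')-\Lambda(y\mid x')\}.$$

**(A3)** One has $B(x_0,1/K)\subset\mathcal X$. For all $y\ge y_0$, $\|f_y\|_{(k)}\le K$ for $k=1,\dots,s$ and $\|\nabla f_y(x_0)\|\ge1/K$.

Condition (A2) bounds the hazard ratios. The last part of (A3) says that the heaviness of the tail does vary at $x_0$. In this section, $p$, $\mathcal X$ and the distribution may depend on $n$, while $s$, $K$, $M$ and $M_0$ may not. We write
$$L_n:=\ln(1/\alpha_n),\qquad G_n:=\big\|\nabla f_{Q(\alpha_n\mid x_0)}(x_0)\big\|.$$

**Theorem 1** *Let $0\le M_0<M$ and let $\mathbb P\in\mathcal P(\mathcal F_s(M_0))$ satisfy (A1) to (A3). Let $u_n\to\infty$ with $u_n=o(L_n)$, let $\varepsilon>0$ and put*
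$$\ell_n:=\frac{u_n^s}{s!\,G_n^s\,L_n^{s-1}} .$$

*i) If $u_n\ge\ln(1/(n\alpha_n))$ and $p\ln\ln n=o(u_n)$, the band built from $\mathcal F_s(M)$ satisfies*
$$\mathbb P\big[\,|\mathrm{CB}_n(\alpha_n,x_0)|\le2(M+M_0+\varepsilon)\ell_n\big]\to1 .$$

*ii) If $u_n\le\ln(1/(n\alpha_n))$, every sequence $I_n$ that is honest for $\mathcal F_s(M)$ satisfies*
$$\liminf_{n\to\infty}\mathbb P\big[\,|I_n|\ge2(M-M_0-\varepsilon)\ell_n\big]\ge2\gamma-1 .$$

When $p\ln\ln n\ll\ln(1/(n\alpha_n))\ll\ln n$, both parts apply with $u_n=\ln(1/(n\alpha_n))$. The optimal length is then of order
$$\frac{\ln^s(1/(n\alpha_n))}{(\ln n)^{s-1}} .$$
The two constants agree if $M_0=0$, for instance if the true distribution follows a Cox model.

**Corollary 1** *Let $\mathbb P$ be as in Theorem 1. Assume that $p\ln\ln n=o((\ln n)^{1-1/s})$ and that $\alpha_n\le n^{-c}$ for some $c>0$. There exists a sequence $I_n$, honest for $\mathcal F_s(M)$, such that $|I_n|\to0$ in $\mathbb P$-probability if and only if (1) holds.*

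The dimension does not appear in $\ell_n$. To see what this means, suppose that $f_y(x)$ depends on $x$ only through $b^\top x$ with $\|b\|=1$, which is an exact version of the linear tail conditional independence of [14, 15]. The proof of part ii) does not use (A1), and it applies to the pair $(b^\top X,Y)$ with the same $\ell_n$. Hence, in the above range, reducing the covariate with the true $b$ would not improve the order of the length.

### 2.2 A nearest neighbors interval with exact asymptotic coverage

The band is conservative and requires $M$. The next interval has neither drawback. It depends on a radius $h_n$ and an integer $m_n$. The sample is split into two halves.

i) Among the observations of the first half with $\|X_i-x_0\|\le h_n$, let $X^*$ be the covariate of the one with the largest response ($X^*=x_0$ if there is none). Put $\widehat x_j:=x_0+j(X^*-x_0)$ for $j=1,\dots,s$.

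ii) In the second half, let $k_j(y)$ be the smallest $k$ such that $m_n$ of the $k$ Euclidean nearest neighbors of $\widehat x_j$ have a response larger than $y$. This is inverse sampling in the sense of Haldane [16]. Put
$$\widehat\Lambda(y):=\sum_{j=1}^sc_j\ln\frac{k_j(y)}{m_n},\qquad c_j:=(-1)^{j+1}\binom sj,$$
with $\widehat\Lambda(y)=+\infty$ if some $k_j(y)$ does not exist.

For $s=2$, this amounts to estimating $S(y\mid x_0)$ by $m_nk_2(y)/k_1^2(y)$. Let $\widehat q(\lambda):=\inf\{y\ge y_0;\ \widehat\Lambda(y)\ge\lambda\}$, which is an observed response or $y_0$. Let $\sigma_s^2:=\binom{2s}s-1$ and let $z_\gamma$ be the standard normal quantile of order $(1+\gamma)/2$. We define
$$\mathrm{CI}_n:=\Big[\widehat q\big(L_n-z_\gamma\sigma_s/\sqrt{m_n}\big),\ \widehat q\big(L_n+z_\gamma\sigma_s/\sqrt{m_n}\big)\Big].$$

**Theorem 2** *Let $p$ be fixed and assume (A1) to (A3). If*
$$m_n\to\infty,\qquad\frac{h_n\ln n}{|\ln(n\alpha_n)|+\ln\ln n}\to\infty,\qquad\sqrt{m_n}\,h_n^s\ln n\to0,\tag{2}$$
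*then $\mathbb P[\mathrm{CI}_n\ni Q(\alpha_n\mid x_0)]\to\gamma$ and $\sqrt{m_n}\,|\mathrm{CI}_n|\to2z_\gamma\sigma_s$ in probability.*

Sequences satisfying (2) exist if and only if $|\ln(n\alpha_n)|=o((\ln n)^{1-1/s})$. This interval therefore reaches the frontier (1).

### 2.3 Illustration on examples

Let $\xi$ be a smooth positive function with $\nabla\xi(x_0)\ne0$, where $x_0$ is interior to $\mathcal X$. Conditions (A2) and (A3) hold if $S(y\mid x)=S_0(y)^{1/\xi(x)}$, and then $G_n=\|\nabla\ln\xi(x_0)\|$. Here $S_0$ is any continuous and strictly decreasing survival function. It need not belong to a domain of attraction.

They also hold for the Burr distributions $S(y\mid x)=(1+y^{c(x)})^{-1/(c(x)\xi(x))}$ with $c$ smooth and positive and $y_0$ large. Indeed, the hazard rate is of order $1/y$, and $f_y-\ln\ln y$ converges to $-\ln\xi$ together with its derivatives. This covers Model 1 of [15], restricted to a neighborhood of the point $x_0=(1,\dots,1)^\top$ used there.

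## 3 Polynomial rates and large-dimensional covariates

From now on, $p$ and the distribution are fixed, and $\alpha_n=n^{-\tau}$ with $\tau>0$. Condition (A3) is replaced by the following one.

**(A4)** As $y\to\infty$, $\Lambda(y\mid x)/\Lambda(y\mid x_0)$ converges uniformly on $\mathcal X$ to a positive continuous function $\rho(x)$.

In the examples of Section 2.3, $\rho(x)=\xi(x_0)/\xi(x)$. Under (A4), the probability of exceeding $Q(\alpha_n\mid x_0)$ given $X=x$ is $n^{-\tau\rho(x)+o(1)}$. This yields a limit that no class can pass.

**Proposition 2** *Let $\mathbb P\in\mathcal P(\mathcal F)$ satisfy (A4), with $\tau\min_{\mathcal X}\rho>1$. If $I_n$ is honest for $\mathcal F$, then $\liminf\mathbb P[|I_n|\ge b_n]\ge2\gamma-1$ for every positive sequence $b_n$.*

We say that $\kappa$ is the *optimal exponent* for $\mathcal F$ at $\mathbb P$ if, for every $\varepsilon>0$ and every sequence $I_n$ honest for $\mathcal F$,
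$$\mathbb P\big[|\mathrm{CB}_n(\alpha_n,x_0)|\le n^{-\kappa+\varepsilon}\big]\to1\qquad\text{and}\qquad\liminf_{n\to\infty}\mathbb P\big[|I_n|\ge n^{-\kappa-\varepsilon}\big]\ge2\gamma-1,$$
where the band is built from $\mathcal F$.

### 3.1 Additive model

Let $\mathcal X=[0,1]^p$ with $p\ge2$, and denote by $x^{(j)}$ the coordinates of $x$. For an integer $s\ge1$, let $\mathcal F^{\rm add}_s(M)$ be the class of the functions $\sum_jf_j(x^{(j)})$ with $\|f_j\|_{(s)}\le M$ for all $j$. The components of $f_y$ are free to change with $y$. Define $\tau^*\ge1$ by
$$\frac1{\tau^*}:=\max_{1\le j\le p}\ \min\big\{\rho(x);\ x\in\mathcal X,\ x^{(j)}=x_0^{(j)}\big\}.$$

**Theorem 3** *Let $M_0<M$ and let $\mathbb P\in\mathcal P(\mathcal F_s^{\rm add}(M_0))$ satisfy (A1), (A2) and (A4), with a continuous covariate density.*

*i) If $\tau<\tau^*$, the optimal exponent for $\mathcal F_s^{\rm add}(M)$ at $\mathbb P$ is*
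$$\kappa=\frac s{2s+1}\Big(1-\frac\tau{\tau^*}\Big).$$

*ii) If $\tau>\tau^*$, there exists $c>0$ such that every sequence $I_n$ honest for $\mathcal F_s^{\rm add}(M)$ satisfies $\liminf\mathbb P[|I_n|\ge c\sqrt{\ln n}]\ge2\gamma-1$.*

Take $S(y\mid x)=S_0(y)^{1/\xi(x)}$ with $\ln\xi$ additive. Suppose that, starting from $x_0$, the largest factor by which each coordinate can multiply $\xi$ is $a>1$. Then $\tau^*=a^{p-1}$. Each new covariate thus extends the range of accessible levels and improves the exponent. For large $p$, this exponent is close to $s/(2s+1)$, which is the exponent of ordinary additive regression (Stone [25]).

### 3.2 Analytic model

Let $\mathcal X$ be a closed Euclidean ball. Let $\Omega\subset\mathbb C^p$ be a bounded convex open set that contains $\mathcal X$ and is stable under conjugation. The class $\mathcal F^{\rm an}(M)$ consists of the functions $c+H$ restricted to $\mathcal X$, where $c\in\mathbb R$ and $H$ is holomorphic on $\Omega$, real on $\mathcal X$ and bounded by $M$ in modulus. Put $w(x):=(1-\tau\rho(x))_+/2$ and
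$$\kappa(\tau):=-\sup\big\{U(x_0);\ U\text{ plurisubharmonic on }\Omega,\ U\le0\text{ on }\Omega,\ U\le-w\text{ on }\mathcal X\big\}.\tag{3}$$
Clearly $w(x_0)\le\kappa(\tau)\le\max w$.

**Theorem 4** *Let $M_0<M$ and let $\mathbb P\in\mathcal P(\mathcal F^{\rm an}(M_0))$ satisfy (A1), (A2) and (A4). If $\tau\min_{\mathcal X}\rho<1$, then $\kappa(\tau)>0$ and $\kappa(\tau)$ is the optimal exponent for $\mathcal F^{\rm an}(M)$ at $\mathbb P$.*

The limit of Proposition 2 is therefore attained. What matters is the range of the whole sample, and not the range of the responses near $x_0$.

There is also a gain at some levels larger than $1/n$. If $\min\rho<1$, then $\kappa(\tau)\ge\kappa(1)>(1-\tau)/2$ for $\tau<1$ close enough to one. The band is then shorter, by a power of $n$, than the order statistics interval computed from $n$ observations all drawn at $x_0$, whose length is of order $(n\alpha_n)^{-1/2}$.

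Finally, suppose that $\mathcal X$ and $\Omega$ are Euclidean balls centered at $x_0$ and that $\rho(x)$ depends only on $b^\top x$, with $\|b\|=1$. Then $\kappa(\tau)$ has the same value as in dimension one. Indeed, restriction to the line $x_0+\mathbb Cb$ and composition with $z\mapsto b^\top(z-x_0)$ both preserve the constraints in (3). The band attains this exponent without estimating $b$.

## 4 Concluding remarks

When the tail varies smoothly with the covariate, the condition $n\alpha_n\to\infty$ is a limitation of local methods and not of nonparametric inference. The useful observations are those made where the tail is heavier.

Our results on lengths are asymptotic, and no numerical study has been carried out. The band serves to establish what is attainable, and we do not provide an efficient algorithm for it. The interval of Theorem 2 is easy to compute. Two questions remain open.

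1) We have no data driven choice of $h_n$ and $m_n$ that provably preserves the coverage.

2) Condition (A2) excludes Weibull-type tails with a varying index, such as Model 2 of [15]. The derivatives of $f_y$ then grow with $y$, and the frontier (1) may be different.

## 5 Proofs

We drop the index $n$ when no confusion is possible and write $q(\lambda):=Q(e^{-\lambda}\mid x_0)$. Thus $\Lambda(q(\lambda)\mid x_0)=\lambda$ for $\lambda$ large, and the target is $q(L)$. Statements about the band are proved on explicit measurable events.

### 5.1 Preliminary results

**Lemma 1** *Let $\mathbb P\in\mathcal P(\mathcal F)$.*

*i) With probability at least $1-2/n$, $f_y\in\widehat{\mathcal F}_y$ for all $y\ge y_0$.*

*ii) With probability at least $1-1/n$, every $D\in\mathcal D$ such that $n\mathbb P(X\in D)\ge32t_n^2$ contains at least $n\mathbb P(X\in D)/2$ covariates.*

**Proof** − Each $D$ is the trace on $\mathcal X$ of an intersection of at most $2p$ half-spaces. By Sauer's lemma, $\mathcal D$ cuts at most $(n+1)^V$ subsets out of $n$ points.

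i) Condition on the covariates. A sum $N$ of independent Bernoulli variables with mean $\mu$ satisfies $\mathbb Ee^{\theta N}\le\exp\{\mu(e^\theta-1)\}$ for all real $\theta$. Since $a\ln(a/\mu)-a+\mu\ge(\sqrt a-\sqrt\mu)^2$, Chernoff's bound gives $\mathbb P(|\sqrt N-\sqrt\mu|>t)\le2e^{-t^2}$.

For each non-empty subset, apply this with $t=t_n-1$ at $y_0$ and at the thresholds where $\mu_D(f_y)$ is a positive integer. There are at most $n$ such thresholds, so the total probability of failure is at most $2n(n+1)^{-2}$. Between two consecutive ones, and after the last one, $\sqrt{\mu_D(f_y)}$ varies by at most one. The monotonicity of $N_D$ concludes.

ii) We use the relative deviation inequality of Vapnik and Chervonenkis [2, Theorem 5.1]. With probability at least $1-1/n$, for all $D$, the probability $\pi_D=\mathbb P(X\in D)$ exceeds its empirical version by at most $2(\pi_DH/n)^{1/2}$, where $H=V\ln(2n+1)+\ln(4n)$. It remains to note that $H\le2t_n^2$. ■

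Let $\mathcal E_n$ be the intersection of the two events of Lemma 1. The next result converts the tests into a uniform bound wherever exceedances are frequent.

**Lemma 2** *Assume (A1) and that $\mathcal E_n$ holds. Let $k\ge1$, $y\ge y_0$, $f\in\widehat{\mathcal F}_y$ and $g:=f-f_y$. Suppose that $1\le\Lambda(y\mid\cdot)\le\lambda$ on a ball $B(x,r)\subset\mathcal X$ and that*
$$N:=ne^{-\lambda}\Big(\frac r{2k^2K\sqrt p}\Big)^p\ge144t_n^2 .$$
*Then $\sup_{B(x,r)}|g|\le5\|g\|_{(k)}r^k+60t_n/\sqrt N$.*

**Proof** − Let $T$ be the Taylor polynomial of degree $k-1$ of $g$ at $x$. On the ball, $|g-T|\le\zeta:=\|g\|_{(k)}r^k$. Let $\Theta$ be the maximum of $|T|$ on the ball. The result is clear if $\Theta\le4\zeta$, so assume that $\Theta>4\zeta$.

Kellogg's inequality [17] states that, on a Euclidean unit ball of any dimension, the gradient of a polynomial of degree at most $k$ is bounded by $k^2$ times its maximum modulus. Hence $T$ is $(k^2\Theta/r)$-Lipschitz on $B(x,r)$. Choose a ball of radius $r/(4k^2)$ that is included in $B(x,r)$ and contains a maximizer of $|T|$. On it, $g$ has a constant sign and $|g|\ge\Theta/4$. This ball contains a cube $D\in\mathcal D$ of side $r/(2k^2\sqrt p)$. By (A1) and Lemma 1 ii), $\mu_D(f_y)\ge N/2$.

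Let $\delta:=\min(1,\Theta/4)$ and recall that $\Lambda\ge1$. If $g\ge\delta$ on $D$, then $\mu_D(f)\le e^{-\delta}\mu_D(f_y)$. If $g\le-\delta$ on $D$, then $\mu_D(f)\ge e^{\delta/2}\mu_D(f_y)$. Since $f$ and $f_y$ both belong to $\widehat{\mathcal F}_y$, in either case
$$\frac\delta4\sqrt{N/2}\le\big|\sqrt{\mu_D(f)}-\sqrt{\mu_D(f_y)}\big|\le2t_n .$$
Thus $\delta<12t_n/\sqrt N\le1$. It follows that $\Theta\le48t_n/\sqrt N$, and we conclude with $|g|\le5\Theta/4$. ■

All upper bounds on the length rely on the following remark. Let $0<b_n=o(L)$ and $c\in(0,1)$. For $y=q(L\pm b_n)$, one has $f_y(x_0)-\ln L\sim\pm b_n/L$. By definition of the band, on $\mathcal E_n$ and for $n$ large,
$$\max_{y=q(L\pm b_n)}\ \sup_{f\in\widehat{\mathcal F}_y}L\,|f(x_0)-f_y(x_0)|\le cb_n\quad\Longrightarrow\quad|\mathrm{CB}_n(\alpha_n,x_0)|\le2b_n .\tag{4}$$

Under (A3), let $v:=-\nabla f_{q(L)}(x_0)/G$. This is the direction in which the tail gets heavier.

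**Lemma 3** *Assume (A2) and (A3), and let $L\to\infty$ and $\varepsilon_n\to0$. Uniformly for $\|z\|\le\varepsilon_n$ and $|\lambda-L|\le\varepsilon_nL$,*
$$\Lambda(q(\lambda)\mid x_0+z)=\lambda-GL\,v^\top z+\mathcal O(\varepsilon_n^{3/2}L),$$
*with a constant depending only on $K$.*

**Proof** − The function $f_{q(\lambda)}-f_{q(L)}$ has a constant sign. Its absolute value $\phi$ therefore satisfies $\|\phi\|_{(2)}\le2K$, and $\phi(x_0)\le2\varepsilon_n$. A step of length $\sqrt{\varepsilon_n}$ from $x_0$ against the gradient gives
$$0\le2\varepsilon_n-\sqrt{\varepsilon_n}\,\|\nabla\phi(x_0)\|+K\varepsilon_n .$$
Hence $\nabla f_{q(\lambda)}(x_0)=-Gv+\mathcal O(\sqrt{\varepsilon_n})$, and $f_{q(\lambda)}(x_0+z)=\ln\lambda-Gv^\top z+\mathcal O(\varepsilon_n^{3/2})$. It remains to take the exponential. ■

The lower bounds of Theorems 1, 3 and 4 come from the following lemma.

**Lemma 4** *Assume (A2) and $L\to\infty$. Let $\Delta=\Delta_n\in(0,L/4]$. Let $\psi=\psi_n$ be functions with $\psi(x_0)>0$ such that $f_y+t\psi\in\mathcal F$ for all $y\ge y_0$ and $|t|\le1$. Put $\delta(x):=L|\psi(x)|/\Delta$ and $y_1:=q(L-2\Delta)$. If*
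$$\sup_{\mathcal X}\delta\to0\qquad\text{and}\qquad n\,\mathbb E\big[\delta^2(X)S(y_1\mid X)\big]\to0,$$
*then every sequence $I_n$ honest for $\mathcal F$ satisfies $\liminf\mathbb P[|I_n|\ge2L\psi(x_0)]\ge2\gamma-1$.*

**Proof** − Let $\chi(y):=\min\{1,(\Lambda(y\mid x_0)-L+2\Delta)_+/\Delta\}$. Keep the distribution of $X$ and define
$$\Lambda^\pm(y\mid x):=\Lambda(y\mid x)\exp\{\mp\chi(y)\psi(x)\}.$$
Nothing is modified below $y_1$. Fix $x$ and use the variable $t=\Lambda(y\mid x)$ for $t\ge t_1:=\Lambda(y_1\mid x)$. By (A2), $\chi$ is a $(K/\Delta)$-Lipschitz function of $t$, and it is constant for $t\ge2KL$. So $\Lambda^\pm$ is absolutely continuous in $t$, with derivative
$$\lambda^\pm(t)=e^{\mp\chi\psi(x)}\Big(1\mp t\psi(x)\frac{d\chi}{dt}\Big)=1+\mathcal O(\delta(x)).$$
For $n$ large, $\Lambda^\pm$ therefore defines a distribution $\mathbb P^\pm\in\mathcal P(\mathcal F)$. Given $X=x$, the Kullback-Leibler divergence of $\mathbb P$ with respect to $\mathbb P^\pm$ is
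$$\int_{t_1}^\infty\big\{\lambda^\pm(t)-1-\ln\lambda^\pm(t)\big\}e^{-t}dt=\mathcal O\big(\delta^2(x)S(y_1\mid x)\big).$$
By Pinsker's inequality, the total variation distance between the distributions of the samples tends to zero.

Since $Le^{-\psi(x_0)}\ge L-\Delta$, the target quantile under $\mathbb P^\pm$ is $q(Le^{\pm\psi(x_0)})$. By honesty, $I_n$ contains both values with $\mathbb P$-probability at least $2\gamma-1-o(1)$. In that case $|I_n|\ge2L\sinh\psi(x_0)\ge2L\psi(x_0)$. ■

Below, $\theta:[0,\infty)\to[0,1]$ is a fixed smooth function with $\theta(0)=1$ that vanishes on $[1,\infty)$.

### 5.2 Proofs of main results

**Proof of Proposition 1** − We work on the event of Lemma 1 i). If $y$ belongs to the set defining the lower endpoint, then $S(y\mid x)>\alpha$, so $y\le Q(\alpha\mid x)$. If $y$ belongs to the set defining the upper endpoint, then $S(y\mid x)<\alpha$, so $y\ge Q(\alpha\mid x)$. ■

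**Proof of Theorem 1** − Let $d:=u/(GL)\to0$. Then $\ell_n=Ld^s/s!$, and $\ell_n=o(u)$ because $s\ge2$. Fix $\eta\in(0,1)$.

i) We have $L\le\ln n+u$. So, for $n$ large, $L\le2\ln n$, $d\ge1/\ln n$ and $p\le\ln n$. Let $b_n:=(M+M_0+\varepsilon)\ell_n$ and $y=q(L\pm b_n)$. Put
$$x_j:=x_0+(1+j\eta)d\,v\quad(j=1,\dots,s),\qquad r:=(\ln n)^{-2}=o(d).$$
By Lemma 3, on each ball $B(x_j,r)$,
$$1\le\Lambda(y\mid\cdot)\le L-(1+\eta)u+o(u)\le\ln n-\eta u/2 .$$
We apply Lemma 2 with $k=s$. Since $p\ln\ln n=o(u)$, we have $N\ge e^{\eta u/2-o(u)}$ and $t_n=e^{o(u)}$. On $\mathcal E_n$, uniformly in $f\in\widehat{\mathcal F}_y$, the function $g=f-f_y$ thus satisfies
$$|g(x_j)|\le10Mr^s+e^{-\eta u/5}=o(d^s).$$
Now interpolate $t\mapsto g(x_0+tv)$ by a polynomial of degree $s-1$ at the nodes $(1+j\eta)d$. The Lagrange weights at $t=0$ depend only on $s$ and $\eta$. The remainder at $t=0$ is at most $\|g\|_{(s)}(1+s\eta)^sd^s/s!$. Hence
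$$L|g(x_0)|\le\{(M+M_0)(1+s\eta)^s+o(1)\}\,\ell_n .$$
For $\eta$ small enough, (4) gives the result.

ii) For $R\ge1$, let
$$\psi_1(t):=\frac{(1-t)_+^s-(-t)_+^s}{s!},\qquad\Psi(z):=\psi_1(v^\top z)\,\theta(\|z\|^2/R^2).$$
We have $|\psi_1^{(s)}|\le1$ almost everywhere, and $|\psi_1^{(s-j)}|\le(1+R)^{j-1}$ on $[-R,R]$ for $1\le j\le s$. The directional derivatives of order $j$ of the second factor of $\Psi$ are $\mathcal O(R^{-j})$, uniformly in $p$. By Leibniz's formula, $\|\Psi\|_{(s)}\le1+\mathcal O(1/R)$. Fix $R$ such that this is at most $1/(1-\eta)$. With $d':=(1-\eta)d$, put
$$\psi(x):=(1-\eta)(M-M_0)\,d'^s\,\Psi\big((x-x_0)/d'\big).$$
Then $\|\psi\|_{(s)}\le M-M_0$ and $L\psi(x_0)=(1-\eta)^{s+1}(M-M_0)\ell_n$.

Take $\Delta=\sqrt{u\ell_n}$ in Lemma 4, so that $\Delta=o(u)$ and $\sup\delta=\mathcal O(\ell_n/\Delta)\to0$. If $\psi(x)\ne0$, then $\|x-x_0\|\le Rd$ and $v^\top(x-x_0)\le d'$. For such $x$, Lemma 3 and $L-u\ge\ln n$ give
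$$\Lambda(y_1\mid x)\ge L-(1-\eta)u-o(u)\ge\ln n+\eta u/2 .$$
Hence $n\mathbb E[\delta^2(X)S(y_1\mid X)]\to0$. Lemma 4 with $\eta$ small enough concludes. ■

**Proof of Corollary 1** − If (1) holds, one can choose $u_n=o((\ln n)^{1-1/s})$ satisfying the conditions of Theorem 1 i). Then $\ell_n\to0$, and the band is honest by Proposition 1.

If (1) fails, recall that $L=\ln n+\ln(1/(n\alpha_n))$. There exists $c'>0$ such that $\ln(1/(n\alpha_n))\ge c'L^{1-1/s}$ along a subsequence. Along it, Theorem 1 ii) applies with $u_n=c'L^{1-1/s}$, and $\ell_n$ is bounded away from zero. ■

**Proof of Theorem 2** − Condition (2) implies $h\to0$, $L\sim\ln n$, $hL\to\infty$ and $\sqrt m=o(L^{s-1})$. With $u:=GLh$, it also gives $|\ln(n\alpha_n)|+\ln\ln n=o(u)$.

*Step 1: the direction.* Let $y=q(L+0.7u)$. We use Lemma 3 twice. On the part of $B(x_0,h)$ where $v^\top(x-x_0)<h/2$, one has $nS(y\mid x)\le e^{-0.2u+o(u)}\to0$. On the ball $B(x_0+0.9hv,0.1h)$, which has probability $e^{-o(u)}$, one has $nS(y\mid x)\ge e^{0.1u-o(u)}$. With probability tending to one, the first half of the sample therefore has an exceedance of $y$ in the second region and none in the first. In that case
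$$h/2\le v^\top(X^*-x_0)\le\|X^*-x_0\|\le h .\tag{5}$$

Let $r:=L^{-s}=o(h)$. Under (5), the balls $B(\widehat x_j,r)$ are disjoint. With probability tending to one, each contains a number $n_j\ge cnr^p$ of covariates of the second half, for some $c>0$. We condition on the first half and on all the covariates, assuming these properties. The estimates below are uniform in this conditioning.

*Step 2: reduction to independent sequences.* Let $y^*:=q(L+1)$ and $\pi_j(y):=S(y\mid\widehat x_j)$. For $y\in[y_0,y^*]$, (A3) shows that the seminorms of orders $1$ to $s$ of $\Lambda(y\mid\cdot)=e^{f_y}$ on $B(x_0,1/K)$ are $\mathcal O(L)$. Both $Lr$ and $Lh^s$ are $o(m^{-1/2})$. Uniformly in $y\in[y_0,y^*]$, we get
$$S(y\mid x)=\pi_j(y)\{1+o(m^{-1/2})\}\quad\text{for }x\in B(\widehat x_j,r),\tag{6}$$
$$\sum_{j=1}^sc_j\Lambda(y\mid\widehat x_j)=\Lambda(y\mid x_0)+o(m^{-1/2}).\tag{7}$$
The error in (7) is a finite difference of order $s$.

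For each $j$, list the responses of the $n_j$ nearest neighbors of $\widehat x_j$ by increasing distance. Continue the list with an infinite sequence of new independent variables with survival function $S(\cdot\mid\widehat x_j)$. The $s$ lists are independent. Let $N_j(k,y)$ be the number of exceedances of $y$ among the first $k$ terms of the $j$-th list.

By (5) and Lemma 3, $n_j\pi_j(y^*)\ge e^{u/2-o(u)}$, which is of larger order than $m$. Hence $N_j(n_j,y^*)\ge m$ with probability tending to one. On this event, $k_j(y)$ can be read from the $j$-th list for all $y\le y^*$. From now on, we define it in this way.

*Step 3: fluctuations.* Let $E_j(y):=\sqrt m\ln\{k_j(y)\pi_j(y)/m\}$. For $t\in\mathbb R$,
$$\{E_j(y)\le t\}=\{N_j(k,y)\ge m\}\qquad\text{with }k:=\big\lfloor me^{t/\sqrt m}/\pi_j(y)\big\rfloor .\tag{8}$$
By (6), the mean $\mu$ of $N_j(k,y)$ is at most $me^{(t+o(1))/\sqrt m}$, with equality when $t$ is bounded from below. The variance is at most $\mu$, and $(\mu-m)^2/\mu\ge m\ln^2(\mu/m)$. Chebyshev's inequality gives, for $n$ large,
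$$\mathbb P(|E_j(y)|>t)\le8/t^2\qquad\text{for all }t\ge1\text{ and }y\in[y_0,y^*].\tag{9}$$

Let $k^0:=\lfloor m/\pi_j(q(L))\rfloor$ and $W_j:=\{m-N_j(k^0,q(L))\}/\sqrt m$. By Lemma 3, $\pi_j(q(L))\to0$. By (6) and Lindeberg's theorem, the independent variables $W_j$ are asymptotically standard normal.

Write $y_a:=q(L+a/\sqrt m)$. Fix $a$ and $t$, and take $y=y_a$ in (8). By (A2), $\pi_j(y_a)/\pi_j(q(L))\to1$, so $k/k^0\to1$. The difference $N_j(k,y_a)-N_j(k^0,q(L))$ has mean $(t+o(1))\sqrt m$. It is a sum of independent terms with values in $\{-1,0,1\}$, and the expected number of non-zero terms is $o(m)$. Its variance is thus $o(m)$, and
$$\{N_j(k,y_a)-m\}/\sqrt m=t-W_j+o_{\mathbb P}(1).$$
Using (8) on a finite grid of values of $t$ and the tightness of $W_j$, we obtain $E_j(y_a)-W_j\to0$ in probability.

*Step 4: inversion.* By (7), uniformly in $a$ such that $y_a\in[y_0,y^*]$,
$$H(a):=\sqrt m\,\{\widehat\Lambda(y_a)-L\}=a+\sum_{j=1}^sc_jE_j(y_a)+o(1).$$
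Since $k_j$ is non-decreasing, (A2) shows that $a\mapsto E_j(y_a)+Ka$ is non-decreasing. The convergence of Step 3 is therefore uniform on compact sets. With $Z:=\sum_jc_jW_j$, for every $T$,
$$\sup_{|a|\le T}|H(a)-a-Z|\to0\quad\text{in probability}.$$
The variable $Z$ is asymptotically centered normal with variance $\sum_jc_j^2=\sigma_s^2$.

It remains to exclude an early crossing. Let $a_0$ be such that $y_{a_0}=y_0$, and let $T$ be a large integer. Apply (9) with $t=|a|/2^{s+2}$ at $a=a_0$ and at the integers $a\in[a_0,-T]$. Use the above monotonicity between these points. With probability at least $1-\mathcal O(1/T)$, we get $|E_j(y_a)|\le|a|/2^{s+1}$ for all $j$ and all $a\in[a_0,-T]$. As $\sum_j|c_j|<2^s$, this gives $H\le-T/2+o(1)$ on $[a_0,-T]$. Since $T$ is arbitrary, for each $c\in\mathbb R$,
$$\sqrt m\,\big\{\Lambda\big(\widehat q(L+c/\sqrt m)\mid x_0\big)-L\big\}=c-Z+o_{\mathbb P}(1).$$
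Taking $c=\pm z_\gamma\sigma_s$ proves both statements. ■

**Proof of Proposition 2** − Apply to $Y$ an increasing homeomorphism of $\mathbb R$ that is the identity below $q(L-1)$ and sends $q(L)$ to $q(L+b_n)$. The new distribution belongs to $\mathcal P(\mathcal F)$, and its target quantile is $q(L+b_n)$. The sample is unchanged unless some $Y_i$ exceeds $q(L-1)$. This has probability at most $n^{1-\tau\min\rho+o(1)}\to0$. Hence $I_n$ contains $q(L)$ and $q(L+b_n)$ with probability at least $2\gamma-1-o(1)$. ■

In the last two proofs, we use the following consequence of (A4). If $\lambda\sim L$, then uniformly on $\mathcal X$,
$$S(q(\lambda)\mid x)=n^{-\tau\rho(x)+o(1)}.\tag{10}$$

**Proof of Theorem 3** − Let $\beta:=1-\tau/\tau^*$. When $\beta>0$, put $h:=n^{-\beta/(2s+1)}$, so that $h^s=n^{-\kappa}$ and $n^\beta h=n^{2\kappa}$.

*Upper bound.* Let $\varepsilon\in(0,\kappa)$, $y=q(L\pm n^{-\kappa+\varepsilon}/2)$, $f\in\widehat{\mathcal F}_y$ and $g=f-f_y=\sum_jg_j$. We work on $\mathcal E_n$, and all estimates are uniform in $f$. For $x,x'\in\mathcal X$, let $x'[j,x]$ be the point $x'$ with its $j$-th coordinate replaced by $x^{(j)}$. By additivity,
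$$g(x)=\sum_{j=1}^pg(x'[j,x])-(p-1)g(x').\tag{11}$$
The function $\ln\rho$ is additive, as a limit of additive functions. If $x^*$ minimizes $\rho$, it follows that $\rho\le1/\tau^*$ at $x^*$ and at each point $x^*[j,x_0]$. By (11) and (4), it is enough to prove the following claim. If $\rho(x)\le1/\tau^*$ and $\eta>0$ is small enough, then $|g(x)|\le n^{-\kappa+p\eta}$ for all $f$, with probability tending to one.

Let $C\subset\mathcal X$ be a cube of side $r:=n^{-\eta}\ge h$, parallel to the axes, that contains $x$. Let $\Theta:=\sup_C|g|$. By (10), $nS(y\mid\cdot)\ge n^{\beta-o(1)}$ on $C$. Apply Lemma 2 with $k=s$ to the ball inscribed in $C$, then (11) with $x'$ the center of $C$. This gives the rough bound $\Theta=o(1/L)$. We may assume that $\Theta\ge h^s$.

For a function $\phi$ on an interval of length at least $l$, Taylor's formula and Markov's inequality for polynomials give
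$$\|\phi\|_{(1)}\le C_s\big\{(\max\phi-\min\phi)/l+l^{s-1}\|\phi\|_{(s)}\big\}.$$
With $l=1$ and (A4), this shows that $\|f_y\|_{(1)}=\mathcal O(1)$. So $S(y\mid\cdot)$ and $\Lambda(y\mid\cdot)$ are constant on $C$ up to factors $1+o(1)$. With $l=h$, it shows that each $g_j$ is $\mathcal O(\Theta/h)$-Lipschitz on the corresponding side of $C$.

Cut each side of $C$ into $J:=\lceil r\ln n/h\rceil$ equal intervals. On each of them, $g_j$ varies by $o(\Theta)$. Any two coordinates divide $C$ into $J^2$ cells. The density being continuous and positive, the expected numbers of covariates in these cells agree up to a factor $1+o(1)$. They exceed $n^{1/4}$ for $\eta$ small, because $h\ge n^{-1/3}$. By Chernoff's bound and a union bound, the observed numbers also agree up to a factor $1+o(1)$, with probability tending to one. This event does not depend on $f$.

Let $\Gamma_j(t)$ be the Lebesgue mean of $g$ over the section of $C$ where the $j$-th coordinate equals $t$. Let $D\in\mathcal D$ be the part of $C$ where this coordinate lies in the small interval containing $t$. By the previous paragraph, the mean of $g(X_i)$ over $X_i\in D$ is $\Gamma_j(t)+o(\Theta)$. Since $L\Theta\to0$, a first order expansion of $\exp(-\Lambda e^g)$ yields
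$$\mu_D(f)=\mu_D(f_y)\big[1-\Lambda(y\mid x)\{\Gamma_j(t)+o(\Theta)\}\big].$$
Now $|\sqrt{\mu_D(f)}-\sqrt{\mu_D(f_y)}|\le2t_n$ and $\mu_D(f_y)\ge n^{\beta-o(1)}r^{p-1}h$. Therefore, uniformly in $j$ and $t$,
$$|\Gamma_j(t)|\le n^{-\kappa+p\eta/2}+o(\Theta).$$
On $C$, $g$ equals the sum of the $\Gamma_j$ minus $p-1$ times their common mean. Thus $\Theta\le(2p-1)\max_j\sup|\Gamma_j|$, and the claim follows.

*Lower bounds.* Let $j$ attain the maximum in the definition of $\tau^*$. For a sequence $h'\to0$, put
$$\psi(x):=c\,h'^s\,\theta\big((x^{(j)}-x_0^{(j)})^2/h'^2\big),$$
where the constant $c>0$ is small enough to ensure $\|\psi\|_{(s)}\le M-M_0$. The support of $\psi$ has probability $\mathcal O(h')$, and $\rho\ge1/\tau^*-o(1)$ on it. If $\Delta=o(L)$, (10) gives $nS(y_1\mid\cdot)\le n^{\beta+o(1)}$ there.

If $\tau<\tau^*$, take $h'=hn^{-\eta}$ and $\Delta=1$. Then $\sup\delta\to0$ and
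$$n\mathbb E[\delta^2(X)S(y_1\mid X)]\le n^{\beta+o(1)}h'^{2s+1}\to0 .$$
Lemma 4 gives the lower bound $2cLn^{-\kappa-s\eta}$, where $\eta>0$ is arbitrary.

If $\tau>\tau^*$, take $h'=L^{-1/(2s)}$ and $\Delta=L^{3/4}$. Then $\sup\delta\to0$ and $\beta<0$, so Lemma 4 gives the lower bound $2c\sqrt L$. ■

**Proof of Theorem 4** − Write $\kappa=\kappa(\tau)$, and call *admissible* a function satisfying the constraints in (3).

*Positivity.* Since $w$ is continuous and $\max w>0$, there are $w_1>0$ and a non-degenerate closed segment $E\subset\mathcal X\setminus\{x_0\}$, aligned with $x_0$, on which $w\ge w_1$. Let $\Omega'$ be the intersection of $\Omega$ with the complex line through $E$. On $\Omega'$, an admissible $U$ is subharmonic or identically $-\infty$. The two-constants theorem [24, Section 4.3] gives $U(x_0)\le-w_1\omega$, where $\omega>0$ is the harmonic measure of $E$ at $x_0$ in $\Omega'\setminus E$. Hence $\kappa>0$.

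*Upper bound.* Let $\varepsilon\in(0,\kappa)$, $0<\eta<\varepsilon/p$ and $y=q(L\pm n^{-\kappa+\varepsilon}/2)$. On $\mathcal E_n$, let $f\in\widehat{\mathcal F}_y$. The function $g=f-f_y$ extends to $\Omega$ as the sum of a constant and a holomorphic function bounded by $2M$. Fix $k\ge1/(2\eta)$. By Cauchy's estimates, $\|g\|_{(k)}=\mathcal O(1)$ on $\mathcal X$.

Each $x\in\mathcal X$ belongs to a ball of radius $n^{-\eta}$ included in $\mathcal X$. If $w(x)>p\eta$, (10) shows that Lemma 2 applies to this ball with $N=n^{2w(x)-p\eta+o(1)}$. For $n$ large, uniformly in such $x$ and in $f$,
$$|g(x)|\le n^{-w(x)+p\eta}.$$
Such points exist because $p\eta<\kappa\le\max w$. So $|g|\le1$ at one point, and $|g|\le M_1:=4M+1$ on $\Omega$. If $g\ne0$, the function
$$U:=\frac{\ln(|g|/M_1)}{\ln n}-p\eta$$
is therefore admissible. Indeed, the constraint $U\le-w$ is automatic where $w\le p\eta$. By (3), $|g(x_0)|\le M_1n^{-\kappa+p\eta}$, and (4) concludes.

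*Lower bound.* We turn a nearly optimal $U$ into a holomorphic perturbation, following the approximation argument of Demailly [7]. It rests on the one-point case of the theorem of Ohsawa and Takegoshi [22], which reads as follows. Let $O\subset\mathbb C^p$ be a bounded pseudoconvex (for instance convex) domain and let $x_0\in O$. There is a constant $C$ such that, for every plurisubharmonic $\varphi$ on $O$ with $\varphi(x_0)>-\infty$, some holomorphic $H$ on $O$ satisfies
$$H(x_0)=e^{\varphi(x_0)}\qquad\text{and}\qquad\int_O|H|^2e^{-2\varphi}\le C .$$

Fix $\eta>0$ and an admissible $U$ with $U(x_0)\ge-\kappa-\eta$. For $a>1$, the function $U_a(z):=U(x_0+(z-x_0)/a)$ is plurisubharmonic and non-positive on $O:=x_0+a(\Omega-x_0)$. This set contains the closure of $\Omega$. As $\mathcal X$ is convex and $w$ is uniformly continuous, we can fix $a$ such that $U_a\le-w+\eta$ on $\mathcal X$. By upper semicontinuity and compactness, there exists $r>0$ such that $O$ contains the $r$-neighborhood of $\Omega$, and
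$$U_a(z)\le-w(x)+2\eta\qquad\text{whenever }x\in\mathcal X\text{ and }\|z-x\|\le r .$$

Apply the theorem with $\varphi=U_a\ln n$. The mean value inequality for $|H|^2$ on balls of radius $r$ gives a constant $C'$, independent of $n$, such that $|H|\le C'$ on $\Omega$ and $|H|\le C'n^{-w+2\eta}$ on $\mathcal X$. The function
$$\psi(z):=n^{-3\eta}\,\big\{H(z)+\overline{H(\bar z)}\big\}/2$$
is holomorphic on $\Omega$, real on $\mathcal X$ and tends to zero uniformly on $\Omega$. Hence $f_y+t\psi\in\mathcal F^{\rm an}(M)$ for $|t|\le1$ and $n$ large. Moreover, $\psi(x_0)\ge n^{-\kappa-4\eta}$ and $|\psi|\le C'n^{-w-\eta}$ on $\mathcal X$.

Take $\Delta=1$ in Lemma 4. Then $\sup\delta\to0$. By (10) and $1-\tau\rho\le2w$,
$$n\,\mathbb E[\delta^2(X)S(y_1\mid X)]\le n^{-2\eta+o(1)}\to0 .$$
Lemma 4 gives the lower bound $2Ln^{-\kappa-4\eta}$. Since $\eta$ is arbitrary, the proof is complete. ■
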